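\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\SGN}{\mathrm{SGN}}

\title{\LARGE\bf A Short Convergence Proof for Distributed Continuous-Time Optimization with Time-Varying Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Sun and Ren on the distributed tracking of a time-varying constrained minimizer. One summation identity yields consensus in finite time, and one gradient inequality compares the common state with the optimum. The proof needs a smaller gain than the original one and dispenses with two of its assumptions. For uniformly convex constraints, as in the original statement, no hypothesis is added. For merely convex constraints, we use a condition on the Lagrange multipliers that the original proof uses tacitly. An explicit example shows that this condition cannot be dropped.
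\end{abstract}

\section{Introduction}
In distributed optimization, the agents of a network minimize the sum of their private objective functions by interacting with their neighbors \cite{survey}. When the objectives and constraints depend on time, the minimizer moves and the agents have to track it.

Several continuous-time methods use the Hessian to prescribe the evolution of the gradient. For static problems, Lu and Tang \cite{LuTang} keep the sum of the local gradients at zero. Rahili and Ren \cite{Rahili} treat unconstrained time-varying problems with a signum coupling between neighbors. Fazlyab et al.\ \cite{Fazlyab} treat centralized time-varying problems with a logarithmic barrier, assuming that the optimal multipliers grow subexponentially.

Sun and Ren \cite{SunRen} combine the barrier with a signum coupling scaled by the inverse Hessian. Their Theorem~1 asserts that the tracking error tends to zero. Its proof rests on four lemmas about the closed loop. It involves two Lyapunov functions, Clarke's generalized gradient, set-valued Lie derivatives, a boundedness argument for the states, and two auxiliary optimization problems. The algorithm is extended in \cite{SunXuRen} and \cite{Ebrahimi}, and the latter obtains finite-time consensus with the same nonsmooth calculus. Our comparison is with the proofs in \cite{SunRen,Ebrahimi}; we have not consulted the full text of \cite{SunXuRen}.

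The purpose of this paper is to prove the theorem directly. The coupling vectors that act on a solution define a linear function that touches the total disagreement from below. This one fact gives both the derivative of the disagreement and a lower bound on the coupling, and so gives consensus. The common state is then compared with the optimum itself, with no intermediate problem and no bound on the states. Apart from elementary calculus and convexity, we use only the local existence of Filippov solutions. Remarks~\ref{rem:convex} and~\ref{rem:gain} compare our hypotheses with those of \cite{SunRen}, and Remark~\ref{rem:credit} records where the ideas come from.

\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $1$-norm. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. The operators $\nabla$ and $\nabla^2$ act on the state variable, and $\sgn$ acts componentwise. For $z\in\R^m$, the set $\SGN(z)$ consists of the $s\in[-1,1]^m$ with $s_k=\sgn(z_k)$ whenever $z_k\ne0$. Such an $s$ satisfies $s^Tw\le\|w\|_1$ for all $w$, with equality at $w=z$.

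\subsection{Graph Theory}
Let $\G=(\V,\E)$ be an undirected graph on $\V=\{1,\dots,n\}$, and let $\N_i$ be the neighbor set of node $i$. Suppose that the edges carry vectors $s_{ij}=-s_{ji}\in\R^m$, and put $v_i=\sum_{j\in\N_i}s_{ij}$. Grouping terms by edges gives
\begin{equation}\label{parts}
\sum_{i}v_i=0,\qquad
\sum_{i}v_i^Tw_i=\sum_{\{i,j\}\in\E}s_{ij}^T(w_i-w_j)
\end{equation}
for all $w_1,\dots,w_n\in\R^m$.

\subsection{Nonsmooth Analysis}
As in \cite{SunRen}, solutions are understood in the sense of Filippov. We need the following facts \cite[\S4, \S7]{Filippov}. Consider
\[
\dot x=h(x,t)+A(x,t)\,\sgn(Bx),
\]
where $B$ is a constant matrix and $h$, $A$ are continuous on an open set. A local solution starts from every point of that set. Every solution is absolutely continuous on compact intervals, and for almost every $t$ it satisfies $\dot x=h+As$ for some $s\in\SGN(Bx)$. A solution is \emph{maximal} if it cannot be extended forward in time.

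\section{Main Results}
Each of $n\ge2$ agents\footnote{For $n=1$ consensus is automatic, and the proofs below apply without the last inequality in \eqref{gain}.} has a state $x_i\in\R^m$, an objective $f_i$, and constraints $g_{i1},\dots,g_{iq_i}$. These functions and their gradients are continuously differentiable in the state and time, as the controller below presupposes. With $F=\sum_if_i$, the trajectory to be tracked is
\begin{equation}\label{problem}
y^*(t)=\argmin_{y}\{F(y,t):\ g_{ij}(y,t)\le0\ \ \forall i,j\}.
\end{equation}
Let $q=\sum_iq_i$. We often omit the argument $t$.

\begin{assumption}\label{a:graph}
$\G$ is connected and does not change with time.
\end{assumption}
\begin{assumption}\label{a:f}
For some $\mu>0$, we have $\nabla^2f_i(y,t)\succeq\mu I$ for all $i$, $y$ and $t$.
\end{assumption}
\begin{assumption}\label{a:g}
For every $t$, each $g_{ij}(\cdot,t)$ is convex and \eqref{problem} is feasible.
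\end{assumption}

Thus $y^*(t)$ exists and is unique. Feasibility follows from the Slater condition imposed in \cite{SunRen}.

\subsection{The Distributed Algorithm}
Let $\rho(t)=a_1e^{a_2t}$ with $a_1,a_2>0$. On the domain where $\rho g_{ij}<1$ for all $j$, agent $i$ has the penalized objective
\[
L_i=f_i-\frac1\rho\sum_j\log(1-\rho g_{ij}).
\]
With $p_{ij}=\nabla g_{ij}/(1-\rho g_{ij})$, its gradient and Hessian are
\begin{align}
\nabla L_i&=\nabla f_i+\sum_jp_{ij},\label{grad}\\
H_i&=\nabla^2f_i+\sum_j\Big(\frac{\nabla^2g_{ij}}{1-\rho g_{ij}}+\rho\,p_{ij}p_{ij}^T\Big).\label{hess}
\end{align}
All terms in \eqref{hess} are positive semidefinite, and $H_i\succeq\mu I$. The closed loop of \cite{SunRen} is
\begin{equation}\label{loop}
\begin{aligned}
\dot x_i&=-\beta H_i^{-1}\sum_{j\in\N_i}\sgn(x_i-x_j)+\phi_i,\\
\phi_i&=-H_i^{-1}\big(\nabla L_i+\partial_t\nabla L_i\big),
\end{aligned}
\end{equation}
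where $\beta>0$, the functions of agent $i$ are evaluated at $(x_i,t)$, and initially $g_{ij}(x_i(0),0)<0$. Hence, for almost every $t$, there are $s_{ij}=-s_{ji}\in\SGN(x_i-x_j)$ such that
\begin{equation}\label{incl}
\dot x_i=-\beta H_i^{-1}v_i+\phi_i,\qquad v_i=\sum_{j\in\N_i}s_{ij}.
\end{equation}

A solution satisfies the \emph{gain condition} if there are constants $\bar\phi$ and $\lambda>0$ such that, for all $i$ and as long as the solution exists,
\begin{equation}\label{gain}
\|\phi_i\|\le\bar\phi,\qquad H_i^{-1}\succeq\lambda I,\qquad \beta\lambda>n\bar\phi.
\end{equation}
In that case $\rho\,p_{ij}p_{ij}^T\preceq H_i\preceq I/\lambda$, so
\begin{equation}\label{force}
\lambda\rho\,\|p_{ij}\|^2\le1.
\end{equation}

\begin{remark}\label{rem:gain}
The theorem in \cite{SunRen} assumes inequality (13) of that paper,
\[
\beta>\frac{2\bar\phi mn^2|\E|}{\min\lambda_{\min}(H_i^{-1})},
\]
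where $\bar\phi$ bounds every $\|\phi_i\|$ along the solution. This implies \eqref{gain}, with $\lambda$ equal to the denominator. If the inequality is instead imposed at each time separately, with a bound $\bar\phi>0$, take $\lambda=2\bar\phi mn^2|\E|/\beta$.

No gain can satisfy the inequality unless $\bar\phi$ is finite, so the bound on $\phi_i$ is already part of the original hypothesis. We therefore need neither the boundedness lemma \cite[Lemma~5]{SunRen} nor Assumptions~5 and~6 of \cite{SunRen}, which bound time derivatives of the data.
\end{remark}

\subsection{Convergence Analysis}
The barrier allows each constraint to be violated by up to $1/\rho$. Our last assumption makes this violation harmless.

\begin{assumption}\label{a:alt}
At least one of the following holds.

(a) The constraints are uniformly convex: for each $\varepsilon>0$ there is $\delta>0$ such that
\[
g_{ij}\Big(\frac{y+w}{2},t\Big)\le\frac{g_{ij}(y,t)+g_{ij}(w,t)}{2}-\delta
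\]
for all $i$, $j$, $t$ and all $y,w$ with $\|y-w\|\ge\varepsilon$.

(b) Problem \eqref{problem} has Karush--Kuhn--Tucker multipliers $\nu_{ij}(t)\ge0$ with $\|\nu(t)\|_1/\rho(t)\to0$.
\end{assumption}

\begin{remark}\label{rem:convex}
Assumption~3 of \cite{SunRen} asks for ``uniformly convex'' constraints. Read literally, with the modulus uniform in time, this is (a), and Theorem~\ref{thm} below contains the original theorem.

The simulation in \cite{SunRen} has affine constraints, so plain convexity may have been intended. Under that reading the original statement is false (Section~\ref{sec:example}). The last step of its proof infers $\|\nu\|_1/\rho\to0$ from $\rho\to\infty$, which amounts to assuming (b). Condition (b) is weaker than the growth assumption of \cite{Fazlyab}. Proposition~\ref{prop} determines exactly when the conclusion holds under plain convexity alone.
\end{remark}

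Lemma~\ref{lem:global} shows that the barrier remains well defined, and Lemma~\ref{lem:consensus} shows that the agents agree after a finite time. Theorem~\ref{thm} then locates their common state. In all three, $x$ is a maximal solution of \eqref{loop} that satisfies \eqref{gain}.

\begin{lemma}\label{lem:global}
Under Assumptions \ref{a:graph}--\ref{a:g}, $x$ is defined for all $t\ge0$. In particular, $g_{ij}(x_i(t),t)<1/\rho(t)$ at all times.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:global}.
\end{proof}

\begin{lemma}\label{lem:consensus}
Under Assumptions \ref{a:graph}--\ref{a:g}, there is $T<\infty$ such that $x_1(t)=\dots=x_n(t)$ for all $t\ge T$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:consensus}.
\end{proof}

\begin{theorem}\label{thm}
Under Assumptions \ref{a:graph}--\ref{a:alt},
\[
\lim_{t\to\infty}\|x_i(t)-y^*(t)\|=0\qquad\text{for all }i\in\V.
\]
\end{theorem}
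\begin{proof}
By the chain rule and \eqref{incl}, for almost every $t$,
\[
\frac{d}{dt}\nabla L_i(x_i,t)=H_i\dot x_i+\partial_t\nabla L_i=-\nabla L_i-\beta v_i.
\]
The $v_i$ sum to zero, so $\sum_i\nabla L_i(x_i,t)=e^{-t}r$ for a constant vector $r$. For $t\ge T$, let $y$ be the common state and put $d=y-y^*$. Then $g_{ij}(y)<1/\rho$ for all $i,j$, and \eqref{grad} gives
\begin{equation}\label{sum}
\nabla F(y)+\sum_{i,j}p_{ij}=e^{-t}r.
\end{equation}
By convexity, $\nabla g_{ij}(y)^Td\ge g_{ij}(y)-g_{ij}(y^*)\ge g_{ij}(y)$. Hence
\[
p_{ij}^Td\ge\frac{g_{ij}(y)}{1-\rho g_{ij}(y)}
=\frac1\rho\Big(\frac{1}{1-\rho g_{ij}(y)}-1\Big)\ge-\frac1\rho.
\]
Take the inner product of \eqref{sum} with $d$. Since $[\nabla F(y)-\nabla F(y^*)]^Td\ge n\mu\|d\|^2$ by Assumption~\ref{a:f}, we obtain
\begin{equation}\label{key}
n\mu\|d\|^2\le e^{-t}\|r\|\,\|d\|+\frac q\rho-\nabla F(y^*)^Td.
\end{equation}

Suppose that $\|d\|\ge\varepsilon>0$ along a sequence of times tending to infinity. We claim that $-\nabla F(y^*)^Td\le o(1)$ along this sequence.

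In case (a), $g_{ij}(y^*+d/2)\le1/(2\rho)-\delta$, so $y^*+d/2$ is eventually feasible. As $y^*$ minimizes $F$ over the convex feasible set, this gives $-\nabla F(y^*)^Td\le0$.

In case (b), stationarity, convexity and the relations $\nu_{ij}g_{ij}(y^*)=0$ give
\begin{align*}
-\nabla F(y^*)^Td&=\sum_{i,j}\nu_{ij}\nabla g_{ij}(y^*)^Td\\
&\le\sum_{i,j}\nu_{ij}g_{ij}(y)\le\frac{\|\nu\|_1}{\rho}\to0.
\end{align*}

This proves the claim. Dividing \eqref{key} by $\|d\|^2\ge\varepsilon^2$ and passing to the limit now gives $n\mu\le0$, a contradiction. Hence $d\to0$.
\end{proof}

\begin{remark}\label{rem:credit}
The decay of the gradient sum and the disagreement function in Appendix~\ref{app:consensus} come from \cite{SunRen}; for the former, see also \cite{LuTang,Rahili}. We differentiate the disagreement by the classical argument for convex functions along curves \cite[Lemma~3.3]{Brezis}. Pairing one-homogeneity with a Poincar\'e-type inequality, as in \eqref{lower}, is familiar from the finite extinction of total variation flows \cite{Bungert}. The term $q/\rho$ is the usual duality gap of the barrier \cite[Sec.~11.2]{Boyd}, and it appears together with $\|\nu\|_1/\rho$ in \cite{SunRen}, following the pattern of \cite[Lemma~1]{Fazlyab}. None of these results is invoked in our proofs. The simplification is that \eqref{touch} and \eqref{lower} replace the set-valued calculus, \eqref{key} replaces both auxiliary problems, and the states never have to be bounded.
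\end{remark}

\section{An Explicit Example}\label{sec:example}
This section shows that Assumption~\ref{a:alt} cannot be omitted. It is not needed for the proof of Theorem~\ref{thm}.

Take two agents joined by an edge, with $m=1$, $\rho=e^t$ and $\beta=40$. Put
\[
y(t)=\frac32-e^{-t},\qquad b(t)=y(t)+\frac{2e^{-t}y(t)}{4-y(t)^2},
\]
and give both agents the data
\[
f_i(w,t)=\frac{(w-b(t))^2}{2},\qquad g_{i1}(w,t)=\frac{e^{-t}(w^2-1)}{3}.
\]
The constraint is strongly convex at each time, though not uniformly in time, and $w=0$ is always a Slater point. The derivatives $\partial_t\nabla f_i$, $\partial_tg_{i1}$ and $\partial_t\nabla g_{i1}$ are bounded for bounded $w$, so Assumptions~5 and~6 of \cite{SunRen} hold.

Here $\nabla L_i(w,t)=w-b(t)+2e^{-t}w/(4-w^2)$, which vanishes along $w=y(t)$. Differentiating this identity gives $\phi_i=\dot y=e^{-t}\le1$. Therefore $x_1=x_2=y$ is a solution of \eqref{loop}, and its initial value $1/2$ is strictly feasible. Along it,
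\[
H_i=1+\frac{e^{-t}}{(2-y)^2}+\frac{e^{-t}}{(2+y)^2}\le1+\frac12+\frac4{25}<2.
\]
Thus the gain inequality of \cite{SunRen} holds with $\bar\phi=1$.

However, the feasible set is $[-1,1]$ and $b(t)\to3/2$. So $y^*(t)=1$ for large $t$, and
\[
x_i(t)-y^*(t)\to\tfrac12.
\]
For large $t$ the multipliers satisfy $\|\nu\|_1/\rho=3(b-1)\to3/2$. Hence even $\|\nu\|_1=O(\rho)$ would not suffice in (b).

In this example the agents follow the unconstrained minimizer. The gain condition always forces them to do so.

\begin{proposition}\label{prop}
Let Assumptions \ref{a:graph}--\ref{a:g} hold, let $x$ be a maximal solution of \eqref{loop} satisfying \eqref{gain}, and let $y^\circ(t)$ minimize $F(\cdot,t)$ over $\R^m$. Then $x_i-y^\circ\to0$. Consequently, $x_i-y^*\to0$ if and only if $y^*-y^\circ\to0$.
\end{proposition}
\begin{proof}
Identity \eqref{sum} was derived without Assumption~\ref{a:alt}. With strong convexity and \eqref{force}, it gives, for $t\ge T$,
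\[
n\mu\|y-y^\circ\|\le\|\nabla F(y)\|\le e^{-t}\|r\|+\frac{q}{\sqrt{\lambda\rho}}.
\]
The right side tends to zero.
\end{proof}

\section{Conclusions}
We have derived the tracking theorem of Sun and Ren from the identity \eqref{parts} and the inequality \eqref{key}, with the factor $2mn^2|\E|$ in the gain reduced to $n$. For merely convex constraints the original statement needs a further hypothesis, and the one implicit in its proof suffices.

Proposition~\ref{prop} shows that the gain condition, in its original form or ours, confines the theorem to constraints whose effect on the optimum fades. The proof of Theorem~\ref{thm} uses that condition only through the two lemmas. It therefore applies to every global solution that reaches and keeps consensus, even when constraints stay active.

\begin{appendices}
\section{Proof of Lemma \ref{lem:global}}\label{app:global}
Suppose that $x$ ends at a finite time $t_1$. By \eqref{incl}, \eqref{gain} and $H_i\succeq\mu I$, the velocity is bounded, so $x$ has a limit $x(t_1)$. Inequality \eqref{force} reads
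\[
\lambda\rho\,\|\nabla g_{ij}\|^2\le(1-\rho g_{ij})^2,
\]
and by continuity it also holds at $t_1$. If $\rho g_{ij}=1$ there, then $\nabla g_{ij}=0$. The convex function $g_{ij}(\cdot,t_1)$ then has minimum value $1/\rho(t_1)>0$, contrary to feasibility. Thus $\rho g_{ij}<1$ at $t_1$ for all $i,j$. Local existence now extends $x$ beyond $t_1$, contradicting maximality.

\section{Proof of Lemma \ref{lem:consensus}}\label{app:consensus}
The total disagreement
\[
W(t)=\sum_{\{i,j\}\in\E}\|x_i(t)-x_j(t)\|_1
\]
is absolutely continuous on compact intervals. Summing along a path gives $\|x_i-x_1\|\le W$ for every $i$.

Fix $t>0$ at which $W$ and $x$ are differentiable and \eqref{incl} holds. Almost every $t$ has these properties. By \eqref{parts},
\begin{equation}\label{touch}
\sum_iv_i(t)^Tx_i(\tau)\le W(\tau)\quad\text{for all }\tau\ge0,
\end{equation}
with equality at $\tau=t$. The two sides therefore have the same value and the same derivative at $\tau=t$. Put $\sigma=\sum_i\|v_i\|$. Since $\sum_iv_i=0$, equality of the values gives
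\begin{equation}\label{lower}
W=\sum_iv_i^T(x_i-x_1)\le\sigma W.
\end{equation}
Equality of the derivatives, with \eqref{incl}, \eqref{gain} and the Cauchy--Schwarz inequality, gives
\begin{align*}
\dot W=\sum_iv_i^T\dot x_i&\le-\beta\lambda\sum_i\|v_i\|^2+\bar\phi\,\sigma\\
&\le-\sigma\Big(\frac{\beta\lambda}{n}\sigma-\bar\phi\Big).
\end{align*}
If $W(t)>0$, then $\sigma\ge1$ by \eqref{lower}, so $\dot W\le-c$ with $c=\beta\lambda/n-\bar\phi>0$. If $W(t)=0$, then $t$ minimizes $W$, so $\dot W=0$. Thus $W$ is nonincreasing, and it decreases at rate at least $c$ while it is positive. It vanishes for all $t\ge T:=W(0)/c$.
\end{appendices}

\end{document}
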